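# Stationary Scenarios for the Global Solution of Existence-Constrained Semi-infinite Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Existence-constrained semi-infinite programs require that, for every value of the medial-level variables, some value of the lower-level variables satisfies a system of inequalities. The algorithm of Djelassi and Mitsos (J Optim Theory Appl 188:863–881, 2021) solves nonconvex instances finitely, given a solver for max-min programs with coupling constraints. We propose an algorithm that needs only a global nonlinear programming solver. It partitions the medial-level host set and imposes the constraint, on each cell, at a variable point that must be stationary. Finite termination is proven for compact host sets and continuous functions, provided that the program is infeasible or has a near-optimal point at which all lower-level inequalities can be satisfied strictly.

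We also bound the work required for accuracy $\varepsilon$ with $n$ medial-level variables. Suppose that the optimal value is stable under perturbations, the constraints have Lipschitz derivatives, and the lower-level constraints are uncoupled or satisfy a linear independence condition at the active points. Then $O(\varepsilon^{-n/2})$ cells suffice, and $O(\log(1/\varepsilon))$ cells suffice under an additional quadratic growth condition. There are polynomial instances of these two kinds on which every discretization by fixed points needs $\Omega(\varepsilon^{-n})$ and $\Omega(\varepsilon^{-n/2})$ points, respectively. For sufficiently many lower-level variables, the exponent $n/2$ is worst-case optimal among deterministic methods built on a nonlinear programming solver.

**Keywords** Semi-infinite programming · Existence constraints · Adjustable robust optimization · Global optimization · Complexity

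**Mathematics Subject Classification** 90C34 · 90C26 · 90C60 · 65K05

## 1 Introduction

An existence-constrained semi-infinite program (ESIP) asks for a decision $x$ such that every scenario $y$ admits a feasible recourse action $z$. Such programs describe the design of flexible processes [1] and, more generally, adjustable robust optimization [2]. In the present article, all three levels may be nonconvex.

Djelassi and Mitsos [3] solve ESIPs globally by combining the adaptive discretization of Blankenship and Falk [4] with the restriction of the right-hand side proposed by Mitsos [5]. Their main result [3, Theorem 3.1] is finite termination for compact host sets and continuous functions under a Slater condition. It assumes global solvers both for nonlinear programs (NLPs) and for max-min programs whose inner feasible set depends on the outer variables. It gives no bound on the work required. Generalizations are treated by Djelassi [6], and an implementation is described by Jungen et al. [7]. Wehbeh and Kerrigan [8] treat existence constraints by a local reduction method.

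Quantitative results are available for regular semi-infinite programs. Still [9] proves second-order convergence for suitable grids, and Seidel and Küfer [10] obtain a locally quadratic rate from derivative information. Turan et al. [11] give iteration bounds of order $\varepsilon^{-d}$, where $d$ is the dimension of the upper or lower level, for Lipschitz data and a Lipschitz optimal value function. In an ESIP, the minimization over $z$ creates kinks in $y$ even for polynomial data, and a worst case may lie on a kink. A fixed scenario at distance $\sigma$ from that worst case then incurs an error of order $\sigma$ rather than $\sigma^2$.

We remove this loss by letting the scenario of each cell of a partition be a variable, subject to a variational inequality. With $n$ denoting the dimension of $y$, the results are as follows.

1. Finite termination holds without a max-min solver, and the lower-level constraints may depend on $x$ (Theorem 3.1). The Slater condition must cover the lower-level constraints. This follows from the condition in [3] whenever each lower-level feasible set is the closure of its strictly feasible points. Some strengthening is unavoidable if only NLPs are solved (Proposition 4.2).
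2. For stable, smooth programs with a regular lower level, $O(\varepsilon^{-n/2})$ cells suffice. Under quadratic growth, $O(\log(1/\varepsilon))$ cells suffice (Theorem 3.2). No Lipschitz or growth constant has to be known. On examples of these two kinds, the algorithm in [3] needs $\Omega(\varepsilon^{-n})$ and $\Omega(\varepsilon^{-n/2})$ scenarios (Proposition 4.1).
3. If the lower-level dimension is large enough, no deterministic NLP-based method has a better worst-case exponent than $n/2$, for any fixed number of bounded derivatives (Theorem 4.1).

Several ingredients have precedents. Optimality conditions on subdivisions of an inner host set are used by Floudas and Stein [12] for semi-infinite programs, and by Mitsos et al. [13] and Kleniati and Adjiman [14] for bilevel programs. Assigning recourse actions to cells is the idea of finite adaptability [15], whose convergence is studied in [16,17]. Hanasusanto et al. [18] and Kurtz [19] show that $n+1$ recourse actions suffice when the uncertainty enters only the objective, linearly or concavely. We also use $n+1$ actions per cell, but need no concavity because a fixed-point argument replaces duality. Feasible points are generated by restriction as in [5]. The logarithmic bound follows the pattern of the cluster analysis of Du and Kearfott [20].

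Section 2 collects definitions and assumptions. Section 3 presents the algorithm and its analysis. Section 4 contains the comparison with fixed scenarios and the impossibility results, and Sect. 5 concludes.

## 2 Preliminaries

### 2.1 Definitions

**Definition 2.1** (*Notation*) We write $n=n_y\ge1$. Norms are Euclidean unless indicated otherwise. The projection onto a box $\mathcal B$ is $\Pi_{\mathcal B}$, and $\Delta$ is the unit simplex in $\mathbb R^{n+1}$. A *cell* is a closed dyadic subcube $S$ of $[0,1]^n$, and $\sigma_S$ is its side length.

**Definition 2.2** (*ESIP formulation*) The program under consideration is

$$f^*=\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad \forall y\in\mathcal Y\ \big[\exists z\in\mathcal Z^0:\ g(x,y,z)\le0,\ h^l(x,y,z)\le0\big],\tag{ESIP}$$

where $\mathcal X=\{x\in\mathcal X^0:h^u(x)\le0\}$ and $\mathcal Y=\{y\in\mathcal Y^0:h^m(y)\le0\}$. The function $g$ is scalar-valued, while $h^u,h^m,h^l$ are vector-valued and may be absent. If (ESIP) is infeasible, then $f^*=\infty$.

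**Definition 2.3** (*Strict Slater point*) A point $x\in\mathcal X$ is a strict Slater point if for every $y\in\mathcal Y$ there is $z\in\mathcal Z^0$ with $g(x,y,z)<0$ and $h^l(x,y,z)<0$.

A point $y\in\mathcal Y^0$ can be dealt with either by a recourse action or by showing that it violates a medial-level constraint. The next definition treats both options alike.

**Definition 2.4** (*Value functions*) Let $h^m$ have $n_h^m$ components, and let $\mathcal U=\{0,\dots,n_h^m\}\times\mathcal Z^0$. For $u=(j,z)\in\mathcal U$, set

$$c(x,y,u)=\begin{cases}\max\{g(x,y,z),\ \max_i h_i^l(x,y,z)\},&j=0,\\ -h_j^m(y),&j\ge1.\end{cases}$$

Furthermore, set

$$\theta(x,y)=\min_{z\in\mathcal Z^0}c(x,y,(0,z)),\qquad \psi(x,y)=\min_{u\in\mathcal U}c(x,y,u),$$

$$G(x)=\max_{y\in\mathcal Y^0}\psi(x,y),\qquad v(t)=\inf\{f(x):x\in\mathcal X,\ G(x)\le t\}.$$

For a feasible ESIP, the *active set* and the sets of *nearly active scenarios* are

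$$\mathcal A=\{(x,y,u)\in\mathcal X\times\mathcal Y^0\times\mathcal U: f(x)\le f^*,\ G(x)\le0,\ \psi(x,y)\ge0,\ c(x,y,u)\le0\},$$

$$\mathcal Y_r=\{y\in\mathcal Y^0:\exists x\in\mathcal X:\ f(x)\le f^*+r,\ G(x)\le r,\ \psi(x,y)\ge-r\},\qquad r>0.$$

**Definition 2.5** (*Solution and size of NLPs*) An NLP is the minimization of a continuous function over a compact set, where discrete variables are allowed. Solving it with tolerance $\delta>0$ means detecting infeasibility or returning a feasible point and a valid lower bound within $\delta$ of that point's objective value. Maximization is analogous. The *size* of an NLP is the number of points $(x,y,z)$ at which its formulation evaluates $g$, $h^l$, or their derivatives.

For example, the lower bounding program of [3] with $N$ scenarios has size $N$.

### 2.2 Assumptions

**Assumption 1** (*Host sets*) The sets $\mathcal X^0\subset\mathbb R^{n_x}$ and $\mathcal Z^0\subset\mathbb R^{n_z}$ are nonempty and compact, and $\mathcal Y^0=[0,1]^n$.

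**Assumption 2** (*Defining functions*) The functions $f,g,h^u,h^m,h^l$ are continuous on their host sets.

For finite termination, the choice of $\mathcal Y^0$ is no restriction. Any compact host set can be scaled into the cube, the functions extended by Tietze's theorem, and the distance to the original set appended to $h^m$.

**Proposition 2.1** *Under Assumptions 1 and 2, the functions $c,\theta,\psi,G$ are uniformly continuous, and the following statements hold for $x\in\mathcal X$.*

(i) *If $y\in\mathcal Y^0\setminus\mathcal Y$, then $\psi(x,y)<0$. If $y\in\mathcal Y$, then $\psi(x,y)<0$ if and only if $\theta(x,y)<0$.*

(ii) *The point $x$ is feasible in (ESIP) if and only if $\theta(x,\cdot)\le0$ on $\mathcal Y$. In that case, $G(x)\le0$.*

(iii) *The point $x$ is a strict Slater point if and only if $G(x)<0$.*

*Proof* Minima and maxima of continuous functions over fixed compact sets are continuous, and all domains are compact. Statement (i) follows from $\psi=\min\{\theta,-h_1^m,\dots,-h_{n_h^m}^m\}$. Statements (ii) and (iii) follow from (i), from $\psi\le\theta$, and from attainment of the extrema. □

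**Assumption 3** (*Near-optimal strict Slater point*) For the given optimality tolerance $\varepsilon>0$, either (ESIP) is infeasible or there is a strict Slater point $x^{\mathrm{Sl}}$ with $f(x^{\mathrm{Sl}})<f^*+\varepsilon$.

**Assumption 4** (*Subsolver*) NLPs can be solved with any positive tolerance.

The last assumption is used only for the complexity bounds. A one-sided counterpart appears in [11].

**Assumption 5** (*Stability*) (ESIP) is feasible, and there are $\kappa,t_0>0$ such that $|v(t)-f^*|\le\kappa|t|$ for $|t|\le t_0$.

## 3 Solution Algorithm

### 3.1 Subproblems

The subproblems use an estimate $p$ of the slope of $c$ in $y$ and a rule $T$ that adapts an action to nearby scenarios. Their quality affects the speed of the algorithm but not the validity of its bounds.

**Definition 3.1** (*Guide*) A guide assigns to each cell $S$ continuous maps

$$p_S:\mathcal X\times S\times\mathcal U\to\mathbb R^n,\qquad T_S:\mathcal X\times S\times\mathcal U\times S\to\mathcal U,$$

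such that $\|T_S(x,w,u,y)-u\|\to0$ as $\sigma_S\to0$, uniformly in $S$ and all arguments. For $u=(j,z)$, the maps may use $g$, $h^l$, and their derivatives only at $(x,w,z)$.

The guide has *order* $s\in(0,2]$ on a set $\mathcal N\subseteq\mathcal X\times\mathcal Y^0\times\mathcal U$ if there is $K\ge0$ such that, for all cells $S$, all $(x,w,u)\in\mathcal N$ with $w\in S$, and all $y\in S$,

$$p_S(x,w,u)^{\mathsf T}(y-w)\le0\quad\Longrightarrow\quad c\big(x,y,T_S(x,w,u,y)\big)\le c(x,w,u)+K\sigma_S^s.\tag{1}$$

Since $c$ is bounded, it suffices to verify (1) for small cells.

**Lemma 3.1** *Let Assumptions 1 and 2 hold.*

(i) *The choice $p_S=0$, $T_S=u$ is a guide. It has order one everywhere if $g,h^l,h^m$ are Lipschitz in $y$, uniformly in $(x,z)$.*

(ii) *Let $h^l$ be independent of $y$. Let the derivatives of $g$ and $h^m$ with respect to $y$ be continuous, and Lipschitz in $y$ uniformly in $(x,z)$. Then there is an explicit guide of order two everywhere.*

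(iii) *Let (ESIP) be feasible and let $\mathcal Z^0$ be a box. Let the derivatives of $g,h^l,h^m$ with respect to $(y,z)$ be continuous, and Lipschitz in $(y,z)$ uniformly in $x$. For every $(x,w,(0,z))\in\mathcal A$, suppose that $z$ is interior to $\mathcal Z^0$ and that the gradients $\nabla_zh_i^l(x,w,z)$ with $h_i^l(x,w,z)=0$ are linearly independent. Then there is an explicit guide of order two on a neighborhood of $\mathcal A$.*

In (iii), variable bounds that can be active are to be listed in $h^l$, with a larger box as host set.

*Proof* Statement (i) is immediate. In (ii) and (iii), for $j\ge1$, take $p_S=-\nabla h_j^m(w)$ and $T_S=u$. Taylor's theorem gives (1) with $s=2$. For $j=0$ in (ii), take $p_S=\nabla_yg(x,w,z)$ and $T_S=u$. Then $h^l$ is unchanged, and Taylor's theorem applies to $g$.

It remains to treat $j=0$ in (iii). Write $c_0=g$ and $c_i=h_i^l$ for $i\ge1$, and evaluate all functions at $(x,w,z)$. Let $J$ have the rows $(\nabla_zc_i^{\mathsf T},-1)$, and let $E$ have the rows $\nabla_yc_i^{\mathsf T}$. With $\sigma=\sigma_S$, define

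$$\Lambda=\operatorname{diag}\big((c-c_i)^2\big),\qquad W=JJ^{\mathsf T}+\Lambda+\sigma I,\qquad \begin{pmatrix}D\\ p_S^{\mathsf T}\end{pmatrix}=-J^{\mathsf T}W^{-1}E,$$

and set $T_S=\big(0,\Pi_{\mathcal Z^0}(z+D(y-w))\big)$. The matrix $W$ is a regularized form of the one in the multiplier function of Glad and Polak [21]. From $JJ^{\mathsf T}\preceq W$ and $\sigma I\preceq W$, we obtain $\|J^{\mathsf T}W^{-1}\|\le\sigma^{-1/2}$. Hence $\|T_S-u\|\le\|E\|\sqrt{n\sigma}$, and these maps form a guide.

Consider a point of $\mathcal A$ with $j=0$, and let $\mathcal I=\{i:c_i=0\}$. Then $z$ is an interior minimizer of $\max_ic_i$ with value zero. Thus there are $\mu_i\ge0$, $i\in\mathcal I$, with $\sum\mu_i=1$ and $\sum\mu_i\nabla_zc_i=0$. Linear independence forces $0\in\mathcal I$ and $\mu_0>0$.

Suppose that $\beta^{\mathsf T}(JJ^{\mathsf T}+\Lambda)\beta=0$. Then $\beta$ is supported on $\mathcal I$, with $\sum\beta_i\nabla_zc_i=0$ and $\sum\beta_i=0$. Linear independence gives $\beta=(\beta_0/\mu_0)\mu$, and summing the components gives $\beta=0$. Therefore $JJ^{\mathsf T}+\Lambda$ is positive definite.

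By compactness, $\mathcal A$ has a neighborhood on which, for $j=0$, the matrices $W^{-1}$ and $D$ are bounded independently of $\sigma$ and $z$ stays away from the boundary of $\mathcal Z^0$. On this neighborhood, the projection is inactive for small $\sigma$. Moreover,

$$E+J\begin{pmatrix}D\\ p_S^{\mathsf T}\end{pmatrix}=(\Lambda+\sigma I)W^{-1}E.$$

Taylor's theorem now gives a constant $C$ such that

$$c_i\big(x,y,z+D(y-w)\big)\le c_i+p_S^{\mathsf T}(y-w)+C\sigma(c-c_i)^2+C\sigma^2.$$

For small $\sigma$, we have $C\sigma(c-c_i)\le1$. The right-hand side is then at most $c+p_S^{\mathsf T}(y-w)+C\sigma^2$, which proves (1). □

From now on, a guide is fixed and Assumptions 1, 2, and 4 are in force. For a cell $S$ and $x\in\mathcal X$, let $\mathcal W_S(x)$ be the set of tuples $(w,u^0,\dots,u^n,\lambda)\in S\times\mathcal U^{n+1}\times\Delta$ with

$$\Big(\sum_{a=0}^n\lambda_a\,p_S(x,w,u^a)\Big)^{\mathsf T}(y-w)\le0\qquad\forall y\in S.\tag{2}$$

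We call $w$ a *stationary scenario*. Since $S$ is a box, (2) separates by coordinates into $2n$ scalar inequalities. The next lemma shows that stationarity can be imposed without excluding any feasible decision.

**Lemma 3.2** *If $\psi(x,\cdot)\le\alpha$ on $S$, then some tuple in $\mathcal W_S(x)$ satisfies $c(x,w,u^a)\le\alpha$ for all $a$.*

*Proof* We use the standard existence argument for generalized variational inequalities, cf. [22]. For $w\in S$, let

$$\mathcal Q(w)=\operatorname{conv}\{p_S(x,w,u):u\in\mathcal U,\ c(x,w,u)\le\alpha\}.$$

These sets are nonempty and convex, and they lie in a common closed ball $\mathcal B$. By Carathéodory's theorem, each element is a convex combination of $n+1$ generators. Together with compactness of $\mathcal U^{n+1}\times\Delta$ and continuity, this shows that $\mathcal Q$ has a closed graph.

By Kakutani's theorem, the map $(w,P)\mapsto\{\Pi_S(w+P)\}\times\mathcal Q(w)$ has a fixed point in $S\times\mathcal B$. The identity $w=\Pi_S(w+P)$ means that $P^{\mathsf T}(y-w)\le0$ for all $y\in S$. Representing $P\in\mathcal Q(w)$ by $n+1$ generators gives the tuple. □

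The algorithm maintains a finite collection $\mathcal P$ of cells that cover $\mathcal Y$, together with a point $y^S\in S\cap\mathcal Y$ for each $S\in\mathcal P$. For a level $t\le0$, the bounding program is

$$\begin{aligned}\min\ &f(x)\\ \text{s.t. }&x\in\mathcal X,\\ &\forall S\in\mathcal P\ \begin{bmatrix}(w_S,u_S^0,\dots,u_S^n,\lambda_S)\in\mathcal W_S(x)\\ c(x,w_S,u_S^a)\le t,\quad a=0,\dots,n\\ z_S\in\mathcal Z^0,\quad c(x,y^S,(0,z_S))\le0\end{bmatrix}.\end{aligned}\tag{BP$_t$}$$

This is an NLP of size at most $(n+2)|\mathcal P|$. The last row contains fixed scenarios as in [3]. It ensures convergence without any constraint qualification on $\mathcal Y$.

**Lemma 3.3** *Every feasible point of (ESIP) extends to a feasible point of (BP$_0$). For $t<0$, every $x\in\mathcal X$ with $G(x)\le t$ extends to a feasible point of (BP$_t$).*

*Proof* By Proposition 2.1, in both cases $x$ is feasible in (ESIP) and $G(x)\le t$. Feasibility provides $z_S$, and Lemma 3.2 provides the other variables. □

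Given a point $\bar x$ furnished by (BP$_t$), each cell is examined by two NLPs of size $n+1$, both solved with tolerance $\sigma_S^2$. The recourse program

$$\min\Big\{\max_a c(\bar x,w,u^a):(w,u^0,\dots,u^n,\lambda)\in\mathcal W_S(\bar x)\Big\}\tag{REC}$$

yields $\bar w,\bar u^0,\dots,\bar u^n$. The checking program is

$$\max_{y\in S}\ \min_{a=0,\dots,n}c\big(\bar x,y,T_S(\bar x,\bar w,\bar u^a,y)\big).\tag{CHK}$$

Let $b_S$ be the upper bound returned for (CHK). For the analysis only, let $m_S=\max_{y\in S}\psi(\bar x,y)$.

**Lemma 3.4** *There is a nondecreasing function $r_0$, with $r_0(\sigma)\ge\sigma^2$ and $r_0(\sigma)\to0$ as $\sigma\to0$, such that*

$$m_S\le b_S\le\min\{t,m_S\}+r_0(\sigma_S).\tag{3}$$

*Moreover, $c(\bar x,\bar w,\bar u^a)\le\sigma_S^2$ for all $a$. If the guide has order $s$ on a set containing all $(\bar x,\bar w,\bar u^a)$, then $r_0(\sigma_S)$ can be replaced by $(K+2)\sigma_S^s$ in (3).*

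*Proof* The objective of (CHK) is at least $\psi(\bar x,y)$, so $m_S\le b_S$. The optimal value of (REC) is at most $t$ by feasibility in (BP$_t$), and at most $m_S$ by Lemma 3.2. Hence

$$c(\bar x,\bar w,\bar u^a)\le\min\{t,m_S\}+\sigma_S^2\le\sigma_S^2.$$

Let $e(\sigma)$ be the supremum of $|c(x,y,T_S(x,w,u,y))-c(x,w,u)|$ over all cells of side at most $\sigma$ and all arguments. Uniform continuity gives $e(\sigma)\to0$. Accounting for the tolerance in (CHK), we obtain (3) with $r_0(\sigma)=e(\sigma)+2\sigma^2$.

Finally, (2) implies that for every $y\in S$, some $a$ satisfies $p_S(\bar x,\bar w,\bar u^a)^{\mathsf T}(y-\bar w)\le0$. Applying (1) to this index replaces $e(\sigma_S)$ by $K\sigma_S^s$. The last claim follows from $\sigma_S^2\le\sigma_S^s$. □

### 3.2 Algorithm Statement

Given a level $t$ and an accuracy parameter $\delta$, call a cell *open* if

$$b_S\ge0\qquad\text{and}\qquad\max\{b_S-t,\ \sigma_S^2\}\ge\delta.\tag{4}$$

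To *split* a cell means to replace it by those of its $2^n$ children that meet $\mathcal Y$. For each child $S$, a feasibility NLP involving only $h^m$ decides this and provides $y^S$.

**Algorithm 1** (input: tolerance $\varepsilon>0$ and a guide)

```
 1  LBD ← −∞, UBD ← ∞, δ ← 1; P ← {Y⁰} if Y ≠ ∅, else P ← ∅
 2  for t = 0 and then t = −δ do
 3      solve (BP_t) with tolerance δ to obtain x̄ and a lower bound f⁻
 4      if (BP_t) is infeasible:
            if t = 0, terminate ((ESIP) is infeasible); else go to Line 10
 5      if t = 0, set LBD ← max{LBD, f⁻}
 6      for each S in P, solve (REC) and (CHK) to obtain b_S
 7      if all b_S < 0 and f(x̄) < UBD, set UBD ← f(x̄), x* ← x̄
 8      if some cell is open, select a largest open cell,
            split it, and go to Line 3
 9  end
10  if UBD − LBD ≤ ε, terminate with x*
11  set δ ← δ/2 and go to Line 2
```

An execution of Lines 2–11 is a *round*. Its parts with $t=0$ and $t=-\delta$ are the *lower* and *upper bounding procedures*. In the *uniform variant*, Line 8 splits all cells whenever one is open. The results below hold for both variants unless stated otherwise.

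### 3.3 Proof of Convergence

**Lemma 3.5** *Every round is finite.*

*Proof* By (3) and (4), an open cell satisfies $r_0(\sigma_S)\ge\delta$. Only finitely many cells have this property, and no cell is selected twice. □

*Lower bounding procedure.* Convergence of the lower bounds does not require a Slater point.

**Lemma 3.6** *It always holds that $LBD\le f^*$. If the lower bounding procedure ends without reporting infeasibility, then $LBD\ge v(\delta)-\delta$. If there are infinitely many rounds, then (ESIP) is feasible and $LBD\to f^*$.*

*Proof* The first claim follows from Lemma 3.3. Let $\bar x$ be the last iterate of the procedure. No cell is open, so each $S\in\mathcal P$ satisfies either $b_S<0$, or both $b_S<\delta$ and $\sigma_S^2<\delta$. By (3) and Proposition 2.1(i), $G(\bar x)\le\delta$. Consequently,

$$LBD\ge f(\bar x)-\delta\ge v(\delta)-\delta.$$

Now let $y\in\mathcal Y$, and choose $S\in\mathcal P$ containing $y$. If $b_S<0$, then $\theta(\bar x,y)<0$. Otherwise, $\|y-y^S\|\le\sqrt{n\delta}$ and $\theta(\bar x,y^S)\le0$.

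If there are infinitely many rounds, then $\delta\to0$. By uniform continuity of $\theta$, every accumulation point of these last iterates is feasible in (ESIP). Compactness of $\mathcal X$ shows that (ESIP) is feasible and that $\liminf f(\bar x)\ge f^*$. Hence $LBD\to f^*$. □

*Upper bounding procedure.* The checking programs certify feasibility, and the restriction ensures that they eventually succeed.

**Lemma 3.7** *Every incumbent $x^*$ is a strict Slater point. At the end of the upper bounding procedure, $UBD\le v(-\delta)+\delta$.*

*Proof* If all $b_S$ are negative, then $G(\bar x)<0$ by (3) and Proposition 2.1(i). This proves the first claim.

For the second, assume $v(-\delta)<\infty$. By Lemma 3.3, (BP$_{-\delta}$) remains feasible and its iterates satisfy $f(\bar x)\le v(-\delta)+\delta$. For $t=-\delta$, condition (4) reduces to $b_S\ge0$. The procedure therefore ends with all $b_S<0$, and Line 7 gives $UBD\le f(\bar x)$. □

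*Finite termination.* The preceding lemmas give the first main result.

**Theorem 3.1** *Under Assumptions 1–4 and with any guide, Algorithm 1 terminates after solving finitely many NLPs. It either correctly reports that (ESIP) is infeasible or returns a feasible point $x^*$ with $f(x^*)\le f^*+\varepsilon$.*

*Proof* Both outputs are correct by Lemmas 3.3, 3.6, and 3.7. Suppose that the algorithm does not terminate. By Lemma 3.5, there are infinitely many rounds. By Lemma 3.6, (ESIP) is feasible and $LBD\to f^*$. Once $\delta\le-G(x^{\mathrm{Sl}})$, Lemma 3.7 gives $UBD\le f(x^{\mathrm{Sl}})+\delta$. Since $f(x^{\mathrm{Sl}})<f^*+\varepsilon$, the test in Line 10 eventually succeeds, which is a contradiction. □

*Remark 3.1* In [3], $h^l$ is independent of $x$, and the Slater condition requires strictness only in $g$. Suppose that each set $\{z\in\mathcal Z^0:h^l(y,z)\le0\}$, $y\in\mathcal Y$, is the closure of $\{z\in\mathcal Z^0:h^l(y,z)<0\}$. Then the hypotheses of [3, Theorem 3.1] imply Assumption 3 by continuity of $g$. Constraints on $z$ alone need no strictness, since they can be included in $\mathcal Z^0$.

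For the remaining instances, a max-min solver can still be used if one is available. One adds to each round a contiguous run of the upper bounding procedure of [3]. Under the hypotheses of [3, Theorem 3.1], each such run is finite, and on a feasible instance finitely many runs produce a feasible point of value less than $f^*+\varepsilon$ [3, Lemmas 3.5 and 3.6]. The proof above then applies.

### 3.4 Complexity

Selecting a largest open cell ties the quality of the current iterate to the size of that cell.

**Lemma 3.8** *Let Assumption 5 hold, and let the guide have order $s$ on a neighborhood $\mathcal N$ of $\mathcal A$. There is $K_1\ge1$, independent of $\varepsilon$, such that every cell $S$ selected in a round with parameter $\delta$ satisfies*

$$\delta\le K_1\sigma_S^s\qquad\text{and}\qquad S\cap\mathcal Y_{K_1\sigma_S^s}\ne\emptyset.\tag{5}$$

*If the guide has order $s$ everywhere, the first inequality holds with $K_1=K+2$.*

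*Proof* Write $\sigma=\sigma_S$, and let $\bar x$ be the current iterate. Suppose that a number $r\ge\sigma^2$ satisfies

$$b_{S'}\le\min\{t,m_{S'}\}+r\qquad\text{for all open cells }S'.\tag{6}$$

Applying (4) to $S$ gives $\delta\le r$. Every open cell satisfies $b_{S'}\le r$ and $m_{S'}\ge-r$. Every other cell in $\mathcal P$ satisfies $b_{S'}<\delta\le r$. Thus

$$\delta\le r,\qquad G(\bar x)\le r,\qquad m_{S'}\ge-r\quad\text{for all open }S'.\tag{7}$$

If also $\delta\le t_0$, then Lemma 3.3 and Assumption 5 give

$$f(\bar x)\le f^*+(\kappa+1)\delta\le f^*+(\kappa+1)r.\tag{8}$$

All open cells have side at most $\sigma$. By Lemma 3.4, (6) therefore holds with $r=r_0(\sigma)$. If the guide has order $s$ everywhere, it also holds with $r=(K+2)\sigma^s$, which proves the last claim.

For $\eta>0$, consider the compact subset of $\mathcal X\times\mathcal Y^0\times\mathcal U$ defined by

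$$f(x)\le f^*+\eta,\qquad G(x)\le\eta,\qquad\psi(x,w)\ge-\eta,\qquad c(x,w,u)\le\eta.\tag{9}$$

These sets decrease to $\mathcal A$ as $\eta\downarrow0$, so we can fix $\eta$ such that the set lies in $\mathcal N$. Choose $\sigma_0\in(0,1]$ so small that $r_0(\sigma_0)\le t_0$ and $(\kappa+1)r_0(\sigma_0)\le\eta/2$, and that every $\psi(x,\cdot)$ varies by at most $\eta/2$ on cells of side at most $\sigma_0$.

Let $\sigma\le\sigma_0$. Use (7) and (8) with $r=r_0(\sigma)$, together with the bound on $c$ in Lemma 3.4. They show that all triples $(\bar x,\bar w,\bar u^a)$ belonging to open cells satisfy (9). These triples lie in $\mathcal N$, so Lemma 3.4 gives (6) with $r=(K+2)\sigma^s$. A second use of (7) and (8) proves (5) for $K_1\ge(\kappa+1)(K+2)$.

To cover $\sigma>\sigma_0$, enlarge $K_1$ until $K_1\sigma_0^s\ge1$ and $\mathcal Y_{K_1\sigma_0^s}=\mathcal Y^0$. □

**Theorem 3.2** *Let Assumptions 1, 2, 4, and 5 hold, and let the guide have order $s$ on a neighborhood of $\mathcal A$. As $\varepsilon\downarrow0$, Algorithm 1 terminates within $O(\log(1/\varepsilon))$ rounds, and the following bounds hold.*

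(i) *It creates $O(\varepsilon^{-n/s})$ cells and solves $O(\varepsilon^{-n/s})$ bounding programs. In the uniform variant, the sizes of all NLPs solved sum to $O(\varepsilon^{-n/s})$. If the guide has order $s$ everywhere, the constants depend only on $n,s,K,\kappa,t_0$.*

(ii) *Let $s=2$. Suppose that there are a finite set $\mathcal F$ and a constant $C$ such that, for all sufficiently small $r>0$,*

$$\operatorname{dist}(y,\mathcal F)\le C\sqrt r\qquad\forall y\in\mathcal Y_r.\tag{10}$$

*Then Algorithm 1 as stated, splitting one cell at a time, creates $O(\log(1/\varepsilon))$ cells and solves $O(\log(1/\varepsilon))$ bounding programs. The sizes of all NLPs solved sum to $O(\log^2(1/\varepsilon))$.*

*Proof* For $\delta\le t_0$, Lemmas 3.6 and 3.7 give $UBD-LBD\le(2\kappa+2)\delta$ in Line 10. Hence every value of $\delta$ that is used is at least

$$\delta_{\min}=\min\{1,\ t_0/2,\ \varepsilon/(4\kappa+4)\}.$$

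This bounds the number of rounds.

Call an execution of Lines 3–8 a *pass*. A pass solves one bounding program, and its NLPs have total size $O(n|\mathcal P|)$. All but at most two passes per round end with the selection of a cell.

(i) By (5), selected cells have side at least $(\delta_{\min}/K_1)^{1/s}$. There are $O(\delta_{\min}^{-n/s})$ dyadic cells of at least this size. In both variants, only such cells are split, which gives the first two bounds.

In the uniform variant, all cells of $\mathcal P$ have equal size, and $|\mathcal P|\le2^n(K_1/\delta)^{n/s}$ throughout the round with parameter $\delta$. At most one pass per cell size ends with a split, and there are at most two other passes per round. The sizes in both groups of passes are bounded by geometric sums of order $\delta_{\min}^{-n/s}$. The statement on constants follows from the last claim of Lemma 3.8.

(ii) By (5) and (10), a selected cell of sufficiently small side $\sigma$ meets the $C\sqrt{K_1}\,\sigma$-neighborhood of $\mathcal F$. The number of selected cells of any given size is therefore bounded independently of $\varepsilon$. Only $O(\log(1/\varepsilon))$ sizes occur. Thus the numbers of cells and of passes are both $O(\log(1/\varepsilon))$. □

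*Remark 3.2* Condition (10) is a quadratic growth condition. It holds if, for some $\hat x$ and $C'$ and all $x\in\mathcal X$, $y\in\mathcal Y^0$,

$$\|x-\hat x\|^2\le C'\max\{f(x)-f^*,G(x)\},$$

$$\operatorname{dist}(y,\mathcal F)^2\le C'\big(G(x)-\psi(x,y)+\|x-\hat x\|^2\big).$$

Indeed, these inequalities give $\operatorname{dist}(y,\mathcal F)^2\le C'(2+C')r$ on $\mathcal Y_r$. Neither uniqueness of the recourse action nor differentiability of $\psi$ is required.

## 4 Comparison and Limits

### 4.1 Comparison with Fixed Scenarios

Let $x=(\xi,\eta)\in[0,1]^n\times[-n,1]$, $\mathcal Y=[0,1]^n$, and $\mathcal Z^0=[-1,1]^n$, with $h^u,h^m,h^l$ absent. For $\mu\in\{0,1\}$, consider

$$f(x)=\eta+\mu\|\xi\|^2,\qquad g(x,y,z)=z^{\mathsf T}(\phi(y)-\xi)-\eta,\qquad\phi_i(y)=\tfrac12(y_i+y_i^2).\tag{11}$$

**Proposition 4.1** *Let $0<\varepsilon<1$. Suppose that imposing the existence constraint of (11) at $N$ fixed scenarios gives an optimal value of at least $f^*-\varepsilon$. Then $N$ satisfies the lower bound in the table. Algorithm 1 with the guide of Lemma 3.1(ii) satisfies the upper bound.*

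| Instance | Fixed scenarios | Cells in Algorithm 1 |
|---|---|---|
| $\mu=0$ | $N\ge(2\varepsilon)^{-n}$ | $O(\varepsilon^{-n/2})$ |
| $\mu=1$ | $N\ge(16n\varepsilon)^{-n/2}$ | $O(\log(1/\varepsilon))$ |

*Proof* The map $\phi$ is a bijection of the cube, and $\psi(x,y)=-\|\phi(y)-\xi\|_1-\eta$. Hence $G(x)=-\eta$, $f^*=0$, and $v(t)=-t$ for $|t|\le1$.

Without scenarios, the optimal value is $-n$, so $N\ge1$. For scenarios $y^1,\dots,y^N$, the assumed bound implies

$$\min_k\|\phi(y^k)-\xi\|_1\le\varepsilon+\mu\|\xi\|^2\qquad\forall\xi\in[0,1]^n.$$

If $\mu=0$, then $N$ cubes of side $2\varepsilon$ cover $[0,1]^n$. If $\mu=1$, then $N$ cubes of side $4\varepsilon$ cover $[0,\sqrt{\varepsilon/n}]^n$. Comparing volumes proves the lower bounds.

The first upper bound is Theorem 3.2(i). For $\mu=1$ and $y\in\mathcal Y_r$, the associated $x$ satisfies $\eta\ge-r$, $\|\xi\|^2\le2r$, and $\|\phi(y)-\xi\|_1\le2r$. Thus $\|y\|\le2\|\phi(y)\|\le2\sqrt{2r}+4r$. Condition (10) holds with $\mathcal F=\{0\}$, and Theorem 3.2(ii) applies. □

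The lower bounds apply to the algorithm in [3]. Every lower bound it computes, including those from its restriction procedure, is at most the optimal value of its discretized program.

### 4.2 Necessity of the Strict Slater Condition

**Definition 4.1** (*NLP-based method*) Let $d(x,y,z)$ collect the values of $g,h^l$ and their derivatives up to order $k\ge0$. An NLP-based method with $k$ derivatives is a deterministic procedure that knows the host sets and $f,h^u,h^m$. It accesses $g,h^l$ only by submitting NLPs

$$\min_{\omega\in\Omega}\ \Phi\big(\omega,d(q_1(\omega)),\dots,d(q_N(\omega))\big)\quad\text{s.t.}\quad\big(\omega,d(q_1(\omega)),\dots,d(q_N(\omega))\big)\in\mathcal C.$$

The method chooses the size $N$, a positive tolerance, the compact set $\Omega$, the closed set $\mathcal C$, and the continuous maps $\Phi,q_1,\dots,q_N$. The solver may give any answer admissible under Definition 2.5. With a returned point $\bar\omega$, it also reveals the values $d(q_i(\bar\omega))$.

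Algorithm 1 with the guides of Lemma 3.1 is such a method. The guide in Lemma 3.1(i) uses no derivatives.

**Proposition 4.2**

(i) *Let $\mathcal Y$ have no isolated points. Consider an NLP-based method without derivatives that never returns an infeasible point under Assumptions 1 and 2. There is an admissible solver with which it returns only strict Slater points.*

(ii) *No NLP-based method terminates correctly on all smooth instances satisfying the compactness, continuity, and Slater assumptions of [3].*

*Proof* Let the solver return an exact minimizer and report the optimal value minus the tolerance as its lower bound. Consider a finite run, and call the finitely many points $q_i(\bar\omega)$ *witnesses*.

We claim that there is $\eta>0$ such that all answers remain admissible for every data map that agrees with $d$ at the witnesses and differs from $d$ by at most $\eta$ in each component. The returned points remain feasible and keep their objective values. If the claim failed, one of the NLPs would therefore have feasible points $\omega^\nu$ for data maps $d^\nu\to d$ that contradict either its reported infeasibility or its reported lower bound. An accumulation point of $\omega^\nu$ is feasible for $d$. In the first case, this is a contradiction. In the second, its objective value is at most the reported bound and thus below the optimal value, again a contradiction.

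(i) Suppose that the returned point $\bar x$ is not a strict Slater point. Then $\theta(\bar x,y^0)\ge0$ for some $y^0\in\mathcal Y$. Since $y^0$ is not isolated, there is $y^1\in\mathcal Y$ with $\theta(\bar x,y^1)>-\eta$ that is not the $y$-component of a witness. Choose a smooth $\chi:\mathcal Y^0\to[0,1]$ that equals one at $y^1$ and vanishes near these components. Add $\eta\chi(y)$ to $g$ and to every component of $h^l$. The same run is admissible for the new instance, for which $\bar x$ is infeasible. This contradicts the hypothesis.

(ii) Take $\mathcal X=\mathcal Y=\mathcal Z^0=[0,1]$, $f=0$, $g=-1$, and $h^l=(y-z)^2$. This instance is feasible and satisfies the assumptions in question. Given a finite run, choose any $y^1$ that is not a witness component, and choose $\chi$ as above. Add to $h^l$ a positive multiple of $\chi$ whose derivatives up to order $k$ are bounded by $\eta$. The same run remains admissible. The new instance is infeasible, which the assumptions of [3] allow, so the output is wrong on one of the two instances. □

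Thus, in the generality of [3], the max-min solver is an additional resource that cannot be built from an NLP solver.

### 4.3 Optimality of the Exponents

**Theorem 4.1** *Let $n\ge1$, $k\ge2$, and $s\in\{1,2\}$. There is a class of ESIPs with the following properties.*

(a) *The host sets are boxes, with $n_x=1$, $n_y=n$, and $n_z\le3kn+1$. The functions are smooth, their derivatives up to order $k$ are uniformly bounded, and Assumption 5 holds with $\kappa=2$ and $t_0=1/4$.*

(b) *For $s=2$, $h^l$ is absent. For $s=1$, all components of $h^l$ have negative derivative along a common direction in $z$.*

(c) *There is $\gamma>0$ such that, for all sufficiently small $\varepsilon$, every NLP-based method with $k$ derivatives that returns an $\varepsilon$-optimal feasible point throughout the class uses NLPs of total size at least $\gamma\varepsilon^{-n/s}$ on some instance with some admissible solver.*

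*The uniform variant of Algorithm 1 attains total size $O(\varepsilon^{-n/s})$ uniformly on this class.*

*Proof* We first construct a smooth map with many plateaus, in the manner of Whitney [23]. We then hide binary information on the plateaus and apply a standard adversary argument for AND–OR trees.

*Plateaus.* Let $\rho=4^{-kq}$, where $q$ is any positive integer with $(n+1)\rho\le1/4$. Fix a smooth $B:\mathbb R\to[0,1]$ that equals one on $[2/3,1]$ and is supported in $(1/3,4/3)$. For $j\ge1$, set

$$\chi_j(t)=\sum_\ell B\big(3^{j-1}(t-\ell)\big),$$

where $\ell$ runs over the left endpoints of the intervals of generation $j-1$ in the middle-thirds construction. The summands have disjoint supports. On each of these intervals, $\chi_j$ is zero on the left third and one on the right third. For $\zeta=(\zeta_{il})\in[0,1]^{2kn}$, define

$$\pi_i(\zeta)=\sum_{j=1}^q4^{-kj}\sum_{l=1}^{2k}2^{l-1}\chi_j(\zeta_{il}),\qquad i=1,\dots,n.$$

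Then $\pi$ takes values in $[0,1]^n$. Since $3^k<4^k$, its derivatives up to order $k$ are bounded independently of $q$.

Call a product $Q$ of $2kn$ intervals of generation $q$ a *plateau*. It is a cube of side $3^{-q}$ on which $\pi$ is constant. Expansion in base $4^k$ shows that $Q\mapsto\pi(Q)$ is a bijection onto the grid $\{0,\rho,\dots,1-\rho\}^n$.

*Instances.* Group the grid points into disjoint cubic blocks with $2n+1$ points per side, possibly leaving some points over. The number of blocks is

$$M=\Big\lfloor\frac1{(2n+1)\rho}\Big\rfloor^n\ge\big((4n+2)\rho\big)^{-n}.$$

Introduce further lower-level variables $\xi\in[0,1]^{kn}$, and divide their host set into $\rho^{-n}\ge M$ cubes $R$ of side $4^{-q}$. For each pair $(Q,R)$, choose a smooth bump with values in $[0,1]$ and maximum one, supported in the interior of $Q\times R$. Rescaling a fixed bump makes its derivatives up to order $k$ of size $O(4^{kq})=O(1/\rho)$.

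Assign a bit $\beta_{A,R}$ to each block $A$ and cube $R$. Let $V(\zeta,\xi)$ be the sum of the bumps of those pairs $(Q,R)$ for which $\pi(Q)$ is left over, or lies in a block $A$ with $\beta_{A,R}=1$. Then $0\le V\le1$. At any point, $V$ and its derivatives depend on at most one bit.

Take $\mathcal X=[-1,1]$, $f(x)=x$, and $\mathcal Y=[0,1]^n$. For $s=2$, let

$$g=\|y-\pi(\zeta)\|^2-(n+1)^2\rho^2\,V(\zeta,\xi)-x.$$

For $s=1$, add a lower-level variable $\tau\in[-1,2]$, and let

$$g=\tau-(n+1)\rho\,V(\zeta,\xi)-x,\qquad h^l=\big(\pm(y_i-\pi_i(\zeta))-\tau\big)_{i=1}^n.$$

The class consists of these instances for all $q$ and all bits. In each case, $|f^*|\le1/4$. For $|t|\le1/4$, we have $v(t)=f^*-t$ if $s=2$. If $s=1$, the best choice is $\tau=\|y-\pi(\zeta)\|_\infty-t$, which gives $v(t)=f^*-2t$. This proves (a) and (b).

*Separation of optimal values.* Suppose that every block has a bit equal to one. Every $y$ is within $\rho$ of a grid point in the maximum norm, and $V$ attains the value one on the corresponding plateau. Hence $f^*\le n\rho^2-(n+1)^2\rho^2$ for $s=2$, and $f^*\le\rho-(n+1)\rho$ for $s=1$. In both cases, $f^*\le-\rho^s$.

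Suppose instead that all bits of some block vanish, and let $y$ be its central point. Wherever $V>0$, we have $\|y-\pi(\zeta)\|_\infty\ge(n+1)\rho$. Thus $g\ge-x$ for every lower-level feasible $z$ at this scenario, and $f^*\ge0$.

Consequently, if $\varepsilon<\rho^s$, no point is feasible and $\varepsilon$-optimal for instances of both kinds.

*Adversary.* Given a small $\varepsilon$, choose the largest $q$ with $\rho^s>\varepsilon$. Then $\rho\le4^k\varepsilon^{1/s}$, and so $M\ge\gamma\varepsilon^{-n/s}$ with $\gamma=((4n+2)4^k)^{-n}$.

Initially, no bit is fixed. When an NLP of size $N$ is submitted, minimize it jointly over its variables and the finitely many completions of the fixed bits. If no completion makes it feasible, report infeasibility. Otherwise, return the joint minimizer and its value, and fix the at most $N$ bits on which its evaluation points depend. This answer is exact for every remaining completion.

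Suppose that the method stops after total size less than $M$. Then fewer than $M$ bits are fixed. Some block has no fixed bit, and every block has an unfixed bit. Setting all unfixed bits to one gives $f^*\le-\rho^s$, whereas setting them to zero gives $f^*\ge0$. Both instances are consistent with the run, so the output is wrong for one of them. This proves (c).

The final claim follows from Theorem 3.2(i), with the guide of Lemma 3.1(i) for $s=1$ and that of Lemma 3.1(ii) for $s=2$. □

The case $s=1$ shows that smoothness and the Mangasarian–Fromovitz condition on $h^l$ do not suffice for a uniform bound with exponent $n/2$.

## 5 Conclusions

Stationary scenarios give valid relaxations of nonconvex ESIPs and lead to an algorithm that solves only NLPs. Under compactness, continuity, and a strict Slater condition, the algorithm terminates finitely with guaranteed feasibility. For stable, smooth programs with a regular lower level, it needs $O(\varepsilon^{-n/2})$ cells, and $O(\log(1/\varepsilon))$ cells under quadratic growth. Fixed scenarios cannot attain either bound in general, and the first exponent is worst-case optimal among deterministic NLP-based methods when the lower-level dimension is large enough.

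These results measure the number and size of subproblems, not the time needed to solve them. The bounding programs contain complementarity-type constraints, and the constants can grow exponentially with $n$. We have not conducted numerical experiments, so the accuracy at which the smaller subproblems outweigh these costs remains to be determined. The optimal exponent when $n_x$ and $n_z$ are small compared with $n$ is also left open.
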